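# Which margins does a Gaussian SVM assign to pure noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hinge loss determines the limit of a support vector machine (SVM) only where the conditional label probability differs from 0, 1/2 and 1. We find out what the Gaussian SVM does at these three values, for piecewise regular distributions on an interval whose classes meet in a noisy decision boundary. On pure noise the decision function does not converge. It sweeps back and forth between −1 and 1, and its values obey the arcsine law. On noiseless regions the margins diverge at a rate given by a Green function.

This determines the asymptotic margin distribution completely. In particular, for $0<\gamma<1$ the fraction of $\gamma$-margin errors tends to the Bayes risk plus $(\arcsin\gamma)/\pi$ times the mass of the pure noise region. The same formula holds for rotation invariant distributions in every dimension.

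## 1 Introduction

Margin bounds such as those in [1] and [4] estimate the risk of a classifier from its margins on the training set. To judge them for large samples, one needs the limit of the margin distribution. This programme was started by Steinwart [14]. For the hinge loss and a universal kernel, the decision function approaches the set of pointwise minimizers of the expected loss (cf. [14, Thm. 1], [15], and also [9], [18]). If $P(1|x)\notin\{0,1/2,1\}$, this set is a single point. For pure noise, i.e. $P(1|x)=1/2$, it is the interval $[-1,1]$, and for noiseless $x$ it is a half-line. Accordingly, [14] can only place the limiting fraction of $\gamma$-margin errors between the Bayes risk and the Bayes risk plus half the mass of the pure noise region. A two-point example attains the upper end (cf. [14, Prop. 2]).

We ask which of the equally good values the SVM selects when it uses the Gaussian kernel. Since the regularizer prefers small and smooth functions, one might expect values near 0 on pure noise and margins near 1 on noiseless regions. Both guesses are wrong. On pure noise the decision function oscillates with full amplitude and increasing frequency, and its values are distributed like those of a cosine. On noiseless regions the margins tend to infinity. These results hold almost surely, for every fixed kernel width and every regularization sequence that tends to zero at most polynomially fast. The effect is not local: a noisy decision boundary anywhere in the input space triggers it, however little mass is involved.

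We know of no earlier work that identifies these limits. Analyticity of the kernel was used in [16] to show that the fraction of support vectors tends to twice the Bayes risk. Convergence rates such as those in [5] concern the classification risk, which is blind to what happens on pure noise. Exact asymptotics under pure noise are given in [10] for linear SVMs whose dimension is proportional to the sample size, which is a different regime.

The closest relatives of our results lie in approximation theory. Kadec [7] showed that the alternation points of best polynomial approximations follow the equilibrium measure along a subsequence. In general the subsequence cannot be dispensed with (cf. [11]), and there are versions for $L_p$-approximation (cf. [8]). We borrow the potential theoretic methods of this area (cf. also [13]), together with the interpolation formula behind the Bernstein–Szegő inequality (cf. [2, Ch. 11]). These are tools in one variable, and we make no claim about multivariate distributions without rotational symmetry.

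## 2 Preliminaries

Except in Theorem 5, $X\subset\mathbb R$ is a compact interval. Let $Y:=\{-1,1\}$. For a probability measure $P$ on $X\times Y$ with marginal $P_X$ we put
$$\eta(x):=P(1|x),\qquad s:=\min\{\eta,1-\eta\},\qquad y^*:=\operatorname{sign}(2\eta-1).$$
The Bayes risk is $\mathcal R_P=\int s\,dP_X$. The hinge risk $\mathcal R_{1,P}(f):=\int(1-yf(x))_+\,dP$ satisfies
$$\mathcal R_{1,P}(f)-2\mathcal R_P=\int \Big(s\,(|f|-1)_++(1-2s)(1-y^*f)_+\Big)\,dP_X. \tag{1}$$

We consider kernels
$$k(x,x')=e^{-\varphi(x)-\varphi(x')}\sum_{j\ge0}\frac{(xx')^j}{a_j},\qquad \log a_j=\beta j\log j+O(j), \tag{2}$$
where $a_j,\beta>0$ and $\varphi$ is a real polynomial of degree at most $2/\beta$. The reproducing kernel Hilbert space $H$ consists of the entire functions $f(x)=e^{-\varphi(x)}\sum b_jx^j$ with real $b_j$ and $\|f\|_H^2=\sum a_jb_j^2<\infty$. It is dense in $C(X)$. The Gaussian kernel $e^{-\sigma^2(x-x')^2}$ is the case $\varphi(x)=\sigma^2x^2$, $a_j=j!/(2\sigma^2)^j$, $\beta=1$ (cf. [17]).

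For a probability measure $Q$, let $f_{Q,\lambda}$ be the unique minimizer of $\lambda\|f\|_H^2+\mathcal R_{1,Q}(f)$ over $H$. Let $T_n$ be the empirical measure of the first $n$ terms of an i.i.d. sequence $(x_i,y_i)$ with law $P$. The SVM decision function is $f_n:=f_{T_n,\lambda_n}$. We assume that
$$\lambda_n\to0\qquad\text{and}\qquad n^a\lambda_n\to\infty\ \text{ for some }a>0,$$
and for large $n$ we write
$$m_n:=\frac{\log(1/\lambda_n)}{\beta\log\log(1/\lambda_n)}.$$

Suppose that $P_X$ has a Lebesgue density $\rho$ and that finitely many points cut $X$ into open intervals, called *pieces*, of the following kinds. On a *void* piece $\rho=0$. On every other piece $\rho$ is locally bounded away from zero, and the piece is

- *noiseless*: $\eta\equiv0$ or $\eta\equiv1$;
- *biased*: $0<\eta<1/2$ throughout, or $1/2<\eta<1$ throughout; or
- *pure noise*: $\eta\equiv1/2$.

The unions of the pieces of these three kinds are denoted by $X_0$, $X_*$ and $X_{1/2}$. We call $P$ *piecewise regular* if, in addition, $X_*\neq\emptyset$ and both $\{\eta>1/2\}$ and $\{\eta<1/2\}$ have positive mass. Neither $\rho$ nor $\eta$ needs to be continuous. We say that *the classes meet* if two biased pieces with different $y^*$ share an endpoint.

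Finally, let $E$ be the closure of the noisy region $X_*\cup X_{1/2}$. Its *Green function* $G_E$ is the continuous function on $\mathbb C$ that vanishes on $E$, is positive and harmonic off $E$, and equals $\log|z|+O(1)$ at infinity. Its *equilibrium measure* $\mu_E$ is the probability measure on $E$ for which $G_E(z)-\int\log|z-t|\,d\mu_E(t)$ is constant. For example, $G_{[-1,1]}(x)=\log(|x|+\sqrt{x^2-1})$ for real $|x|\ge1$.

## 3 Three results on the values of the decision function

In Theorems 1–4 the kernel has the form (2) and $P$ is piecewise regular. The proofs for this section are given in Section 6. They also apply to $f_{P,\lambda_n}$, for an arbitrary null sequence $(\lambda_n)$.

Let $A$ be the arcsine distribution function, so that $A(t)=\frac12+\frac1\pi\arcsin t$ for $|t|\le1$.

**Theorem 1.** *Suppose that the classes meet. Then almost surely, for all intervals $I\subset X_{1/2}$ and all $t\in\mathbb R$,*
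$$P_X\big(x\in I: f_n(x)<t\big)\to A(t)\,P_X(I). \tag{3}$$
*Moreover, $f_n$ changes sign $(\mu_E(I)+o(1))\,m_n$ times in $I$.*

Thus the classifier divides every pure noise interval into more and more stripes. To first order, their number depends neither on the kernel width nor on the size of the density. The second result covers the other two exceptional values of $\eta$.

**Theorem 2.** *Suppose that the classes meet. Then almost surely*
$$m_n^{-1}\log|f_n|\to G_E\quad\text{in }L_1(X,dx),$$
*and on $X_0$ the margins satisfy $y^*f_n=\exp\big((G_E+o(1))m_n\big)$ in $P_X$-measure. In particular they tend to $+\infty$ in measure on $X_0$.*

If the classes do not meet, only one further behaviour is possible on pure noise.

**Theorem 3.** *Almost surely, every subsequence of $(f_n)$ has a further subsequence with the following property. Each pure noise piece $J$ contains a possibly empty open interval $J_0$ such that (3) holds for all intervals $I\subset J_0$, and $|f_n|\to1$ almost everywhere on $J\setminus J_0$.*

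The mechanism is as follows. The regularizer acts as a sharp cut-off at polynomial degree $m_n$. Optimality then forces the gradient of the hinge risk to change sign about $m_n$ times. On pure noise this gradient vanishes unless $|f_n|\ge1$, so each sign change requires a full passage between $-1$ and $1$. A Bernstein–Szegő inequality limits the speed of such a passage. It turns out that there is room for all the passages only if almost all of them are made at maximal speed, that is, along a cosine.

## 4 Consequences for margin-based bounds

As in [14], we write $\hat{\mathcal R}_{0,\gamma,T_n}(f):=\frac1n|\{i\le n:y_if(x_i)<\gamma\}|$ for the fraction of $\gamma$-margin errors.

**Theorem 4.** *Suppose that the classes meet. Then almost surely, for all $t\ne\pm1$,*
$$\frac1n\big|\{i\le n:y_if_n(x_i)<t\}\big|\to\int_{X_*}\big(s\mathbf 1_{\{t>-1\}}+(1-s)\mathbf 1_{\{t>1\}}\big)\,dP_X+A(t)P_X(X_{1/2}). \tag{4}$$
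*In particular, for $0<\gamma<1$,*
$$\hat{\mathcal R}_{0,\gamma,T_n}(f_n)\to\mathcal R_P+\frac{\arcsin\gamma}{\pi}\,P_X(X_{1/2}). \tag{5}$$
*If the classes do not meet, then almost surely all limit points of $\hat{\mathcal R}_{0,\gamma,T_n}(f_n)$ lie between $\mathcal R_P$ and the right side of (5).*

*Proof.* By (8) below we may replace empirical frequencies by probabilities. By Lemma 1(b), $f_n\to y^*$ in measure on $X_*$, and $(1-y^*f_n)_+\to0$ in measure on $X_0$. On $X_{1/2}$ the label is a symmetric random sign. Hence Theorems 1 and 2 give (4), and (5) follows from $\mathcal R_P=\int_{X_*}s\,dP_X+\frac12P_X(X_{1/2})$. Along a subsequence as in Theorem 3, the margin error rate tends to $A(\gamma)$ on $J_0$ and to $1/2$ on $J\setminus J_0$. This gives the last assertion. □

So the worst case of [14, Prop. 2] never occurs for these kernels and distributions. On the other hand, if the classes meet and $X_{1/2}\ne\emptyset$, no fixed target margin makes the bound of [1] asymptotically sharp. Integrating (5) over $\gamma\in(0,1)$ shows that the empirical mean of the clipped hinge loss $\min\{1,(1-yf_n(x))_+\}$, which is used in [4], tends to $\mathcal R_P+(\frac12-\frac1\pi)P_X(X_{1/2})$.

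The next example shows that the lower end in Theorem 4 is attained as well. Its proof is also in Section 6.

**Proposition 1.** *Let $P_X$ be uniform on $X=[-1,1]$ and $0<b<1$. Let $\eta$ equal $1/4$, $1/2$ and $3/4$ on $(-1,-b)$, $(-b,b)$ and $(b,1)$, respectively. Then almost surely $f_n(x)\to\operatorname{sign}x$ for all $x\neq0$, and $\hat{\mathcal R}_{0,\gamma,T_n}(f_n)\to\mathcal R_P$ for all $0<\gamma<1$.*

Now change $\eta$ to $1/4$ on $(1-\delta,1)$, where $\delta>0$ is arbitrarily small. Then the classes meet. Although nothing has changed near $[-b,b]$, the arcsine law now holds on this whole interval, and the fraction of margin errors exceeds the Bayes risk by $b(\arcsin\gamma)/\pi$ in the limit.

## 5 Rotation invariant distributions

The parameter $\beta$ in (2) allows us to pass to higher dimensions.

**Theorem 5.** *Let $X\subset\mathbb R^d$ be a closed ball centered at $0$, and let $k(x,x')=e^{-\sigma^2|x-x'|^2}$. Let $P$ be invariant under orthogonal maps of $X$. Suppose that its image $P'$ under $(x,y)\mapsto(|x|^2,y)$ is piecewise regular and that the classes of $P'$ meet. If $\lambda_n\to0$ and $\lambda_n^2n\to\infty$, then (4) and (5) hold in probability, with $X_*=\{0<s<1/2\}$ and $X_{1/2}=\{s=1/2\}$.*

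*Proof.* Here $H$ consists of the functions $e^{-\sigma^2|x|^2}\sum c_\alpha x^\alpha$ with finite squared norm $\sum c_\alpha^2\,\alpha!/(2\sigma^2)^{|\alpha|}$ (cf. [17]). By uniqueness $f_{P,\lambda}$ is invariant, so it has the form $e^{-\sigma^2|x|^2}\sum b_j|x|^{2j}$. Such a function has squared norm $\sum a_jb_j^2$, where
$$a_j=\frac{(j!)^2}{(2\sigma^2)^{2j}}\sum_{|\alpha|=j}\frac{(2\alpha)!}{(\alpha!)^2}.$$
The last sum lies between $1$ and $(j+1)^d4^j$. Hence $f_{P,\lambda}(x)=f_{P',\lambda}(|x|^2)$ for a kernel (2) with $\beta=2$ and $\varphi(t)=\sigma^2t$. Applying Theorems 1 and 2 to $f_{P',\lambda_n}$, we see as before that $P(yf_{P,\lambda_n}(x)<t)$ tends to the right side of (4). This limit is continuous at every $t\neq\pm1$.

By Chebyshev's inequality the corresponding empirical frequencies have the same limit in probability. Finally, the stability inequality [14, (6)] gives $\mathbb E\|f_n-f_{P,\lambda_n}\|_\infty\le(\lambda_n\sqrt n)^{-1}\to0$. □

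## 6 Proofs

We mostly suppress the index $n$. Note that $\log(1/\lambda)=(1+o(1))\beta m\log m$. A sequence is called *negligible* if it is $O(e^{-Cm})$ for every $C$.

The argument is deterministic. Let $f:=f_{Q,\lambda}$, where the $Q=Q_n$ are probability measures for which
$$D:=\sup\big\{|(Q-P)(I\times\{y\})|: I\text{ an interval},\ y\in Y\big\}$$
is negligible. This covers $Q=P$. It also covers $Q=T_n$ almost surely, because $m=o(\log n)$ and the Dvoretzky–Kiefer–Wolfowitz inequality gives $D\le n^{-1/3}$ eventually. Decomposing a function of bounded variation into monotone ones, we get
$$\Big|\int F\,d(Q-P)\Big|\le D\sum_{y\in Y}\big(\sup|F(\cdot,y)|+\operatorname{Var}F(\cdot,y)\big), \tag{6}$$
where Var denotes total variation on $X$.

Fix a set $B\subset X_*$ of positive Lebesgue measure on which $\rho\min\{s,1-2s\}$ is bounded away from zero. For a real polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. There is a constant $C$ with
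$$\|p\|\le C^{1+\deg p}\int_B|p|\,dx. \tag{7}$$
Indeed, $|p|$ is at most twice its mean over $B$ on a subset $B'$ of at least half the measure of $B$. The Remez inequality gives $\sup_X|p|\le(4|X|/|B'|)^{\deg p}\sup_{B'}|p|$ (cf. [3, Sect. 5.1]), and $\|p\|$ exceeds $\sup_X|p|$ by at most a factor exponential in the degree.

We need three standard facts about subharmonic functions.

**(A)** Let $h_n$ be entire and $v_n:=m^{-1}\log|h_n|$. Suppose that the $v_n$ are uniformly bounded above on compact sets and that $\sup_Xv_n$ is bounded below. Then a subsequence converges in $L_{1,\mathrm{loc}}(\mathbb C)$ to a subharmonic function $v$. Along it, the zero counting measures divided by $m$ converge vaguely to $\Delta v/2\pi$, and Hartogs' lemma holds:
$$\limsup_n\,\sup_K\,(v_n-\chi)\le\sup_K\,(v-\chi)$$
for compact $K$ and continuous $\chi$ (cf. [6, Thm. 4.1.9]).

We also have $v_n\to v$ in $L_1(X,dx)$. To see this, take a disc around $X$ whose boundary is a null set for $\Delta v$, and split $v_n$ into the potential of its zeros in the disc and a harmonic part. The map $t\mapsto\log|\cdot-t|$ is continuous into $L_1$ of $X$ and into $L_1$ of the disc, so the potentials converge in both spaces. The harmonic parts then converge locally uniformly.

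**(B)** In this situation let $J\subset X$ be an open interval. If $\int_J|h_n|\omega\,dx\le e^{(c+o(1))m}$ for a fixed weight $\omega>0$ a.e., then $v\le c$ everywhere on $J$.

Indeed, Markov's inequality gives $v\le c$ a.e. on $J$. Majorizing $v$ by its Poisson integrals on the two halves of a small disc centered at $x\in J$ gives $\limsup v(z)\le c$ as $z\to x$ off the real axis. The submean inequality then yields $v(x)\le c$.

**(C)** Let $F$ be a finite union of nondegenerate compact intervals. If $v$ is subharmonic on $\mathbb C$, $v\le C+\log^+|z|$, and $v\le0$ on $F$ except possibly at the endpoints, then $v\le G_F$. This is the extended maximum principle [12, Thm. 3.6.9], applied to $v-G_F$.

The negative gradient of the hinge risk at $f$ is
$$g:=\eta\mathbf 1_{\{f<1\}}-(1-\eta)\mathbf 1_{\{f>-1\}}.$$
The first lemma says that $f$ behaves like a best approximation of degree $m$.

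**Lemma 1.**

*(a) There is a $C$ such that for all $\varepsilon\in(0,1)$ and $R>0$ we eventually have $|f(z)|\le e^{Cm}\max\{1,|z|\}^{(1+\varepsilon)m}$ for $|z|\le R$.*

*(b) If $h=h_n\in H$ and $\|h\|_{C^1(X)}\le e^{O(m)}$, then $\mathcal R_{1,P}(f)\le\lambda\|h\|_H^2+\mathcal R_{1,P}(h)$ up to a negligible term. In particular, the integral in (1) tends to $0$.*

*(c) In every fixed disc, $f'$ has at most $(1+o(1))m$ zeros.*

*(d) Let $\varepsilon>0$. If $p=p_n$ is monic, has all its zeros in $X$, and has degree at most $(1-\varepsilon)m$, then $\int gpe^{-\varphi}dP_X$ is negligible.*

*Proof.* Comparison with the zero function gives $\lambda\|f\|_H^2+\mathcal R_{1,Q}(f)\le1$.

(a) Write $f=e^{-\varphi}(p+r)$, where $p$ collects the terms of degree at most $(1+\varepsilon)m$. For $|z|\le R$,
$$|r(z)|^2\le\lambda^{-1}\sum_{j>(1+\varepsilon)m}R^{2j}/a_j=\exp\big(-(\varepsilon+o(1))\beta m\log m\big).$$
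So $r$ and $r'$ are negligible on every disc, and $\|f\|_{C^1(X)}\le e^{O(m)}(1+\|p\|)$. By (1) and (6),
$$\int s|f|\,dP_X\le\mathcal R_{1,P}(f)\le1+De^{O(m)}(1+\|p\|).$$
Now (7) gives $\|p\|\le C^m\big(1+De^{O(m)}(1+\|p\|)\big)$ with $C$ independent of $\varepsilon$. Since $D$ is negligible, eventually $\|p\|\le2C^m$. This proves (a).

(b) By (a) and Cauchy's estimate, $\|f\|_{C^1(X)}\le e^{O(m)}$. By (6), replacing $Q$ by $P$ changes the hinge risks of $f$ and $h$ negligibly, which gives the inequality. The second assertion follows by taking $h$ fixed, since $H$ is dense in $C(X)$.

(c) By (b), $f$ eventually takes values above $1/2$ and below $-1/2$ on $X$. Hence $|f'(\xi)|\ge1/|X|$ for some $\xi\in X$. The Cauchy–Schwarz inequality and Cauchy's estimate give $|f'(z)|\le\lambda^{-1/2}\exp(C(1+|z|^{2/\beta}))$. By Jensen's formula on the circle $|z-\xi|=m^{\beta/2}$, the number of zeros with $|z-\xi|\le R$ is at most
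$$\frac{\frac12\log(1/\lambda)+O(m)}{\log(m^{\beta/2}/R)}=(1+o(1))m.$$

(d) Put $h:=pe^{-\varphi}$. The one-sided derivatives of the objective at $f$ in the directions $\pm h$ are nonnegative, so
$$\Big|2\lambda\langle f,h\rangle_H-\int yh(x)\mathbf 1_{\{yf(x)<1\}}\,dQ\Big|\le\int_{\{|f|=1\}}|h|\,dQ.$$
By (c) and Rolle's theorem, $\{|f|=1\}$ has $O(m)$ points in $X$, and each has $Q$-mass at most $2D$. Also $\|h\|_{C^1(X)}\le e^{O(m)}$. Therefore the right side is negligible, and by (6) the integral on the left differs negligibly from $\int gh\,dP_X$. Finally,
$$\lambda^2\langle f,h\rangle_H^2\le\lambda\|h\|_H^2\le\lambda e^{O(m)}\max_{j\le(1-\varepsilon)m}a_j$$
is negligible. □

By (c), all sublevel and superlevel sets of $f$ in $X$ are unions of $O(m)$ intervals. Hence
$$\sup_t\big|(Q-P)\big(yf(x)<t\big)\big|=O(mD)\to0. \tag{8}$$

The endpoints of the pieces and the points with $|f|=1$ cut $X$ into finitely many intervals, on each of which $g\ge0$ or $g\le0$ holds $P_X$-a.e. So there is a finite set $Z\subset X$ such that, for $q(x):=\prod_{z\in Z}(x-z)$, one of the functions $\pm gq$ is nonnegative $P_X$-a.e. We choose $Z$ of minimal cardinality and put
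$$W:=\int|gq|e^{-\varphi}\,dP_X.$$

**Lemma 2.**

*(a) Void and noiseless pieces contain at most two points of $Z$. If a subinterval $I$ of any piece contains $l\ge3$ points of $Z$, then $I$ contains a point with $|f|=1$ and at least $l-3$ zeros of $f'$. If the piece is pure noise, then $I$ contains $l-1$ points at which $f$ is alternately above $1$ and below $-1$.*

*(b) We have $|Z|=(1+o(1))m$ and $|\log W|=O(m)$.*

*Proof.* (a) Between two consecutive points of $Z$ the function $g$ cannot vanish $P_X$-a.e., since otherwise both points could be deleted. So $l$ consecutive points of $Z$ enclose $l-1$ points, lying in non-void pieces, at which $|f|\ne1$ and $g$ is nonzero with alternating signs. On a noiseless piece $g$ has only one sign, and the first assertion follows.

On a piece with $\eta\ge1/2$ we have $g\cdot(1-f)\ge0$, and on a piece with $\eta\le1/2$ we have $g\cdot(-1-f)\ge0$. Hence $f-1$ or $f+1$ has at least $l-2$ zeros in $I$, and Rolle's theorem applies. On pure noise $2g=\mathbf 1_{\{f\le-1\}}-\mathbf 1_{\{f\ge1\}}$, which gives the last assertion.

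(b) Part (a) and Lemma 1(c) give $|Z|\le(1+o(1))m$, and so $W\le e^{O(m)}$. Since $|g|\ge\min\{s,1-2s\}$ and $\|q\|\ge1$, inequality (7) gives $W\ge e^{-O(m)}$. Thus $W=|\int gqe^{-\varphi}dP_X|$ is not negligible along any subsequence. By Lemma 1(d), $|Z|\ge(1-o(1))m$. □

By (A) and the two lemmas, every subsequence has a further subsequence along which
$$\frac{\log|f'|}m\to u,\qquad\frac{\log|f|}m\to v,\qquad\frac1m\sum_{z\in Z}\delta_z\to\mu,\qquad\frac{\log W}m\to w.$$
Here $u,v$ are subharmonic, $\mu$ is a probability measure on $X$, and $w\in\mathbb R$. From now on we work along such a subsequence. Then $m^{-1}\log|q|$ converges, in the sense of (A), to
$$U(z):=\int\log|z-t|\,d\mu(t).$$
We shall often use the following consequence of upper semicontinuity and Hartogs' lemma:
$$\text{if }u<0\text{ on a compact set }K\text{, then }f'\to0\text{ uniformly near }K. \tag{9}$$

**Lemma 3.**

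*(a) We have $u\le v\le C+\log^+|z|$, and $v\le0$ on $E$ except possibly at its endpoints.*

*(b) The function $u-U$ is constant.*

*(c) We have $U\ge w$ on $\mathbb C$, with equality at every common endpoint of two biased pieces. Moreover $\operatorname{supp}\mu\subset E$.*

*Proof.* (a) Cauchy's estimate and Hartogs' lemma on small discs give $u\le v$ almost everywhere, and hence everywhere. The growth bound is Lemma 1(a). The last assertion follows from (B), because $\int s|f|\rho\,dx$ is bounded.

(b) The measure $\Delta u/2\pi$ has mass at most $1$ by Lemma 1(c), and it dominates $\mu$ by Lemma 2(a). Hence it equals $\mu$. So $u-U$ is harmonic on $\mathbb C$. By (a) it is bounded above, and therefore constant.

(c) Suppose that $U(\xi)<w-2\kappa$ for some $\xi\in\operatorname{supp}\mu$ and $\kappa>0$. By Hartogs' lemma there is a $\delta\in(0,|X|)$ such that eventually $|q(z)|\le e^{(w-2\kappa)m}$ for $|z-\xi|\le2\delta$. Put $I:=(\xi-\delta,\xi+\delta)$, and choose $\varepsilon>0$ with $2\varepsilon<\mu(I)$ and $(|X|/\delta)^{2\varepsilon}\le e^\kappa$. Let $\tilde q$ arise from $q$ by deleting $l:=2\lfloor\varepsilon m\rfloor$ of its zeros in $I$.

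Since $l$ is even, on $X\setminus I$ the polynomial $\tilde q$ has the sign of $q$ and satisfies $|\tilde q|\ge|X|^{-l}|q|$. On $I$, the maximum modulus principle for the above disc gives $|\tilde q|\le\delta^{-l}e^{(w-2\kappa)m}$. As $|g|\le1$, we obtain for large $n$
$$\Big|\int g\tilde qe^{-\varphi}dP_X\Big|\ge|X|^{-l}\Big(W-Ce^{(w-2\kappa)m}-Ce^{(w-\kappa)m}\Big)\ge\frac{W}{2|X|^{l}}.$$
This is not negligible, although eventually $\deg\tilde q\le(1-\varepsilon)m$. We have contradicted Lemma 1(d).

Hence $U\ge w$ on $\operatorname{supp}\mu$. By the minimum principle for potentials [12, Thm. 3.1.4], such a lower bound extends to $\mathbb C$. The equality follows from (B), applied to $q$ with the weight $\rho e^{-\varphi}\min\{s,1-2s\}$ on an interval around the common endpoint. Since $U$ is finite, $\mu$ has no atoms. By Lemma 2(a) it gives no mass to void or noiseless pieces, so it is supported by $E$. □

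The next lemma produces the arcsine law.

**Lemma 4.** *Let $J_0$ be an open subinterval of a pure noise piece, and suppose that $u=0$ on $J_0$. Then (3) holds for all intervals $I\subset J_0$.*

*Proof. Step 1: the local frequency.* By Lemma 3(b), $u(x+it)$ is even in $t$ and strictly increasing in $|t|$. So $u$ is positive above $J_0$, and by upper semicontinuity it is continuous at the points of $J_0$. By Schwarz reflection, its restriction to the upper half-plane extends harmonically across $J_0$. Hence $\tau(x):=\partial_tu(x+it)|_{t=0+}$ is continuous on $J_0$, and it is positive by Hopf's lemma. For $t>0$, the function $\partial_tu/\pi$ is the Poisson integral of $\mu$. Thus $d\mu=\tau\,dx/\pi$ on $J_0$.

*Step 2: a Bernstein–Szegő inequality in the mean.* Fix a compact interval $I\subset J_0$ and $\theta>\max_I\tau$. Put $\Theta:=\theta m$ and $M:=(f^2+(f'/\Theta)^2)^{1/2}$. We claim that
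$$\int_I(M-1)_+\,dx\to0. \tag{10}$$

Choose $\theta'\in(\max_I\tau,\theta)$. Then choose $\delta\in(0,\theta-\theta')$ so small that $I':=I+[-3\delta,3\delta]\subset J_0$ and $u(x+it)\le\theta'|t|$ for $x\in I'$, $|t|\le\delta$. Since $\rho$ is bounded below on $I'$, Lemma 1(b) gives
$$\int_{I'}(|f|-1)_+\,dx\to0. \tag{11}$$
Hartogs' lemma yields $|f'(x+it)|\le e^{(\theta'|t|+o(1))m}$ uniformly on this rectangle. Integrating from a point of $I'$ with $|f|\le2$, first horizontally and then vertically, we get the same bound for $f$.

Fix $\alpha\in(0,\pi)$. For $x\in I$ we integrate
$$\frac{f(x+\zeta)\,e^{-m\zeta^2}}{\zeta^2\sin(\Theta\zeta+\alpha)}$$
around the rectangle with sides $\operatorname{Im}\zeta=\pm\delta$ and $\operatorname{Re}\zeta=b_\pm$. Here $2\delta\le\pm b_\pm\le3\delta$ and $\cos(\Theta b_\pm+\alpha)=0$, which is possible for large $n$.

On the horizontal sides the sine has modulus at least $\sinh(\Theta\delta)$, so the integrand has modulus at most $\exp(-\delta(\theta-\theta'-\delta)m+o(m))$. On the vertical sides the sine has modulus $\cosh(\Theta\operatorname{Im}\zeta)$, so the integrand has modulus at most $\exp(-3\delta^2m+o(m))$. Therefore the sum of the residues tends to $0$ uniformly in $x\in I$.

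The residue at $0$ is $f'(x)/\sin\alpha-\Theta f(x)\cos\alpha/\sin^2\alpha$. The residue at $\zeta_j:=(j\pi-\alpha)/\Theta$ is $(-1)^j\Theta f(x+\zeta_j)e^{-m\zeta_j^2}/(j\pi-\alpha)^2$. Multiplying by $\sin^2\alpha/\Theta$, we find
$$M_\alpha(x):=\Big|\frac{f'(x)}\Theta\sin\alpha-f(x)\cos\alpha\Big|\le\sum_{|\zeta_j|\le3\delta}\frac{\sin^2\alpha}{(j\pi-\alpha)^2}\,|f(x+\zeta_j)|+o(1).$$
The coefficients, taken over all $j\in\mathbb Z$, sum to $1$. So (11) gives $\int_I(M_\alpha-1)_+dx\to0$. For every $\varepsilon>0$ there is a fixed finite set of angles with $M\le(1+\varepsilon)\max_\alpha M_\alpha$. This proves (10).

*Step 3: counting passages.* Let $\psi\ge0$ be continuous with support in $[-c,c]$, where $c<1$. By Lemma 2(a), $f$ makes at least $(\mu(I)+o(1))m$ non-overlapping passages across $[-1,1]$ within $I$. A change of variables on each passage gives
$$\int_I\psi(f)\frac{|f'|}{\sqrt{1-f^2}}\,dx\ge(\mu(I)+o(1))\,m\,\pi\int\psi\,dA.$$
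On the other hand, wherever $|f|\le c$,
$$\frac{|f'|}{\Theta\sqrt{1-f^2}}=\sqrt{\frac{M^2-f^2}{1-f^2}}\le1+\frac{(M-1)_+}{1-c^2}.$$
We combine these inequalities with (10) and $\pi\mu(I)=\int_I\tau\,dx$, and let $\theta\downarrow\max_I\tau$. The result is
$$\liminf\int_I\psi(f)\,dx\ge\frac{\int_I\tau\,dx}{\max_I\tau}\int\psi\,dA.$$
Since $\tau$ is continuous and positive, summing this over finer and finer partitions of $I$ gives
$$\liminf\int_I\psi(f)\,dx\ge|I|\int\psi\,dA.$$

The arcsine law gives full mass to $(-1,1)$. These lower bounds therefore force the image under $f$ of normalized Lebesgue measure on $I$ to converge weakly to it. Since $I$ was arbitrary, $\mathbf 1_{\{f<t\}}$ converges to the constant $A(t)$ in the weak-star topology of $L_\infty(J_0)$. Integration against $\rho$ gives (3). □

*Proof of Theorems 1 and 2.* Let $\xi$ be a point where the classes meet. By Lemma 1(b), $f$ tends in measure to $1$ on one side of $\xi$ and to $-1$ on the other. So $u(\xi)\ge0$ by (9). By Lemma 3(b) and (c), $u$ attains its global minimum at $\xi$. Hence $u\ge0$ on $\mathbb C$.

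The function $G_E-u$ is harmonic off $E$, is bounded near infinity, and has nonpositive upper limits at $E$. The maximum principle gives $G_E\le u$. Lemma 3(a) and (C) give $u\le v\le G_E$. Therefore
$$u=v=G_E,\qquad\mu=\mu_E.$$

Now Lemma 4 proves (3) on every pure noise piece. The number of sign changes of $f$ in $I$ is at least $|Z\cap I|-2$. It is at most one more than the number of zeros of $f'$ in $I$. Both bounds are $(\mu_E(I)+o(1))m$.

The $L_1$-convergence in Theorem 2 follows from (A), and Lemma 1(b) determines the sign of $f$ on $X_0$. None of the limits depends on the subsequence, so they hold for the full sequence. □

*Proof of Theorem 3.* By Lemma 3(a), $u\le0$ on $J$. If $x\in J\cap\operatorname{supp}\mu$, then by Lemma 2(a) $f$ eventually passes across $[-1,1]$ in every neighbourhood of $x$. So $u(x)=0$ by (9).

Call the components of $\mathbb R\setminus\operatorname{supp}\mu$ gaps. By Lemma 3(b), $u$ is strictly concave on each gap. By monotone convergence it is continuous on the closure of the gap. If both ends of a gap were in $J$, then $u$ would be positive inside it, which is impossible. Hence $J\cap\operatorname{supp}\mu$ is an interval, possibly degenerate or empty. Let $J_0$ be its interior. Lemma 4 applies to $J_0$.

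By strict concavity, $u(x)<0$ for all but at most two $x\in J\setminus\operatorname{supp}\mu$. For such an $x$, the gap containing it has an end $\xi\in\operatorname{supp}\mu$ with $u\le u(x)$ on the segment from $x$ to $\xi$. This follows from concavity if the gap is bounded and from monotonicity if it is not. By (9), $f'\to0$ uniformly on a neighbourhood of the segment. The number of points of $Z$ in this neighbourhood tends to infinity, so by Lemma 2(a) it eventually contains a point with $|f|=1$. Thus $|f(x)|\to1$. □

*Proof of Proposition 1.* Put $F:=X\setminus(-b,b)$ and $\ell(x):=(1+b^2-2x^2)/(1-b^2)$. Then $F=\ell^{-1}([-1,1])$, so $G_F=\frac12\operatorname{arcosh}\ell$ on $[-b,b]$. In particular $G_F<\kappa:=G_F(0)$ on $X\setminus\{0\}$.

Fix a small $\varepsilon>0$. Let $C_j$ be the Chebyshev polynomial of degree $j:=\lfloor(1-2\varepsilon)m/2\rfloor$, and let
$$p(x):=\int_0^xC_j(\ell(t))\,dt\Big/\int_0^bC_j(\ell(t))\,dt.$$
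We have $C_j(\ell)=\cosh(2jG_F)$ on $[-b,b]$ and $|C_j(\ell)|\le1$ on $F$. Therefore $|p|\le1$ on $[-b,b]$, and $|p-y^*|\le e^{-2j\kappa+o(m)}$ on $F$.

Let $S$ be the Taylor polynomial of $e^\varphi$ of degree $\lfloor\varepsilon m\rfloor$, and put $h:=e^{-\varphi}Sp$. Since $e^\varphi$ is entire, $h-p$ is negligible on $X$. Since $\deg(Sp)\le(1-\varepsilon)m+1$ and $\|Sp\|\le e^{O(m)}$, the term $\lambda\|h\|_H^2$ is negligible too. As $\varepsilon$ was arbitrary, Lemma 1(b) and (1) give
$$\int_F|f-y^*|\,dx\le e^{-\kappa m+o(m)}.$$

Apply (A) and (B) to $f-1$ on $(b,1)$ and to $f+1$ on $(-1,-b)$. Cauchy's estimate, used as in Lemma 3(a), then gives $u\le-\kappa$ on both intervals. By (C), $u\le G_F-\kappa$, which is negative on $X\setminus\{0\}$. So (9) shows that $f'\to0$ locally uniformly there, and hence $f(x)\to\operatorname{sign}x$ for $x\ne0$. The limit does not depend on the subsequence. The assertion on margin errors follows from (8). □
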